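# Finite Population LQG Social Control with Multiplicative Noise on Observation Networks: A Clique Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-population linear quadratic Gaussian (LQG) social control with multiplicative noise, where each player observes its own noise and the noises of its neighbors in an undirected network. The weights are positive semidefinite, and observations are not relayed. We show that, up to a factor independent of the plant and the horizon, the optimal social cost depends on the network only through two features: the size of the largest clique containing each player, and the set of players observed by everyone. Both features are necessary. The factor is governed by the number of maximal cliques through a player, and we find its best value for a class of networks and weights. In the infinite-horizon case, a scalar plant has finite cost exactly when $a^2<1+\omega/\sigma^2$, where $a$ is its pole, $\sigma^2$ is the variance of its input gain, and $\omega$ is the clique number. Finally, approximating the optimal cost of $N$ players within a factor $2^N$ is NP-hard, even for stabilizable two-dimensional players with positive definite weights.

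**Key words:** Decentralized social control; finite population; multiplicative noise; information structure; clique number.

## 1 Introduction

In decentralized social control, players minimize a common cost using local information. In a small population, a player may well see a few of the others. This paper asks what such partial knowledge is worth, and which property of the observation network decides it.

### 1.1 Mean field social control

Asymptotically optimal decentralized strategies for large populations were constructed in [9], and [10], [17] treat indefinite weights and controlled diffusions. For a finite population, exact decentralized optima were obtained in [18] in continuous time and in [13] in discrete time. Guo, Wang and Wang [6] developed policy iteration and model-free learning for the discrete-time problem with multiplicative noise. In these finite-population results each player observes only its own noise. The case where everybody also observes the mean field is solved in [1].

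### 1.2 Information structures

Quadratic teams go back to Radner [16], and comparing information uniformly over decision problems goes back to Blackwell [3]. The closest work on networks is that of Lamperski and Lessard [12]. For additive noise and information that propagates along a graph, they split the state according to the set of players who know each part. They obtain polynomially many Riccati equations, and we borrow their splitting.

With multiplicative noise, even a single controller has finite cost only below an uncertainty threshold [2]. Thresholds for local and remote controllers with lossy links appear in [14]. Known hardness results in decentralized control include the discrete Witsenhausen problem [15] and static feedback with bounded gains [4]. Both are nonconvex, whereas our problem is convex.

### 1.3 Contribution

To our knowledge, earlier work does not determine how the social optimum depends on an arbitrary observation network under multiplicative noise. The difficulty is that a response to a neighbor's noise creates new noise. Only players who saw both noises can answer their product, so chains of responses run along cliques. For undirected networks and positive semidefinite weights, our contributions are as follows.

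(1) We let each player's noise be answered by one largest clique containing that player, or by everybody if everybody sees it. This strategy is optimal up to an explicit factor that is independent of the plant and the horizon (Theorem 1). The factor is sharp for a class of networks and weights (Theorem 2).

(2) We characterize when the infinite-horizon cost is finite. For a scalar plant this gives an uncertainty threshold in terms of the clique number (Theorem 3).

(3) We classify all networks. One network is as good as another for all plants, up to a constant, if and only if its local clique numbers are at least as large and its set of universally observed players contains that of the other (Theorem 4).

(4) We prove that the optimal cost is NP-hard to approximate within $2^N$ (Theorem 5).

### 1.4 Notations

Let $V=\{1,\dots,N\}$ and $|x|_Q^2=x^TQx$. Matrices of one player act blockwise on stacked vectors $x=(x^1,\dots,x^N)$, and $|u|_R^2=\sum_j|u^j|_R^2$. A stacked vector is *supported on* $S$ if its other blocks vanish. The vector $\iota_j\eta$ has $\eta$ in block $j$ and zeros elsewhere. The $j$-th diagonal block of $P$ is $[P]_j$.

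Let $G$ be a simple undirected graph on $V$.

- $O_j$ consists of $j$ and its neighbors, and $d_j=|O_j|$. Player $j$ is a *hub* if $O_j=V$.
- $O(W)=\bigcap_{j\in W}O_j$, with $O(\emptyset)=V$.
- $\omega(S)$ is the largest size of a clique in $S$. The *local clique number* $\omega_j=\omega(O_j)$ is the largest size of a clique containing $j$.
- $\mu(W)$ is the number of inclusion-maximal cliques containing $W$, and $\mu_j=\mu(\{j\})$.

## 2 Problem Formulation

As in [6], player $j$ has state $x^j_k\in\mathbb R^n$, control $u^j_k\in\mathbb R^m$ and dynamics
$$x^j_{k+1}=Ax^j_k+Bu^j_k+(Cx^j_k+Du^j_k)w^j_k. \tag{1}$$
The $w^j_k$ are independent scalar Gaussian variables with mean zero and variance $\sigma^2>0$. The initial state $x_0$ is deterministic and known to all. With $x^{(N)}=\frac1N\sum_jx^j$, the state cost is
$$c(x)=\sum_j|x^j-x^{(N)}|_Q^2+N|x^{(N)}|_{\bar Q}^2=\sum_j|x^j|_Q^2+N|x^{(N)}|^2_{\bar Q-Q}. \tag{2}$$

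The cost $\sum_j|x^j-\Gamma x^{(N)}|_Q^2$ of [6] is the case $\bar Q=(I-\Gamma)^TQ(I-\Gamma)$. Conversely, every cost (2) takes that form after appending $n$ state coordinates that are identically zero: use the weight $\mathrm{diag}(Q,\bar Q)$ and $\Gamma(x,x')=(x,x)$.

**Assumption 1.** Throughout, $Q,\bar Q,R\ge0$.

A control is *admissible* if each $u^j_k$ is square integrable and measurable with respect to
$$\mathcal F^j_k=\sigma(w^i_t:\ i\in O_j,\ t<k).$$
Thus players observe their neighbors' noises, but do not observe their actions or exchange messages. The network without links gives the information structure of [6].

**Problem 1** (Finite-horizon problem). Find the infimum $J_T^*$, over admissible controls, of
$$J_T(u)=\sum_{k=0}^T\mathbb E\big[c(x_k)+|u_k|_R^2\big]+\mathbb E\,c(x_{T+1}).$$

**Problem 2** (Infinite-horizon problem). For $R>0$, find the infimum $J_\infty^*\in[0,\infty]$ of
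$$J_\infty(u)=\sum_{k=0}^\infty\mathbb E\big[c(x_k)+|u_k|_R^2\big].$$

By *data* we mean $(A,B,C,D,Q,\bar Q,R,\sigma,x_0)$, in any dimensions.

## 3 Main results for Problem 1

We first solve Problem 1 by a family of Riccati equations that may be exponentially large. We then compare this family with the equations of single cliques.

### 3.1 Riccati equations indexed by groups

**Definition 1.** A *rule* $\tau$ assigns to each $S\subseteq V$ and $j\in S$ a set with $j\in\tau(S,j)\subseteq S\cap O_j$. The *full rule* is $\tau(S,j)=S\cap O_j$.

If the group $S$ handles a part of the state, then $\tau(S,j)$ handles the product of that part with $w^j_k$. Given a rule, define matrices $P_k^S\ge0$ on states supported on $S$ by $|\xi|^2_{P^S_{T+1}}=c(\xi)$ and
$$|\xi|^2_{P_k^S}=\min_v\Big\{c(\xi)+|v|_R^2+|A\xi+Bv|^2_{P^S_{k+1}}+\sigma^2\sum_{j\in S}|C\xi^j+Dv^j|^2_{[P^{\tau(S,j)}_{k+1}]_j}\Big\}, \tag{3}$$
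where $v$ is supported on $S$. The expression in braces is a nonnegative quadratic form, so it has a linear minimizer $v=K_k^S\xi$.

Dynamic programming gives the equivalent *path form*
$$|\xi|^2_{P_k^S}=\min\Big\{\sum_{t=k}^T\Big[c(x_t)+|u_t|_R^2+\sigma^2\sum_{j\in S}|z_t^j|^2_{[P^{\tau(S,j)}_{t+1}]_j}\Big]+c(x_{T+1})\Big\}. \tag{4}$$
Here $z_t=Cx_t+Du_t$. The minimum is over deterministic paths $x_{t+1}=Ax_t+Bu_t$ that are supported on $S$ and satisfy $x_k=\xi$. We call the matrices in the inner sum the *noise weights*.

The strategy of the rule is defined as follows. Put $\zeta_0^V=x_0$, $\zeta_0^S=0$ for $S\ne V$, and
$$\begin{aligned}
&u_k=\sum_SK_k^S\zeta_k^S,\qquad z_k^S=C\zeta_k^S+DK_k^S\zeta_k^S,\\
&\zeta^S_{k+1}=A\zeta^S_k+BK_k^S\zeta_k^S+\sum_{(S',j):\,\tau(S',j)=S}\iota_jz_k^{S',j}\,w_k^j .
\end{aligned} \tag{5}$$

**Lemma 1.** *For every rule, the strategy (5) is admissible and has cost $|x_0|^2_{P_0^V}$.*

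*Proof.* If $\tau(S',j)=S$, then $j\in S\subseteq S'\cap O_j$. By induction, $\zeta_k^S$ is supported on $S$ and is $\mathcal F_k^i$-measurable for every $i\in S$. Hence $u$ is admissible. Summing (5) over $S$ shows that $x_k=\sum_S\zeta_k^S$ solves (1).

The variables $w_k^j$ are centered, mutually independent and independent of the past. Each pair $(S',j)$ feeds exactly one set $S$. A second induction therefore gives $\mathbb E[\zeta_k^S(\zeta_k^{S'})^T]=0$ for $S\ne S'$.

By this orthogonality and (3), the quantity $\Phi_k=\sum_S\mathbb E|\zeta_k^S|^2_{P_k^S}$ satisfies
$$\Phi_k=\mathbb E[c(x_k)+|u_k|_R^2]+\Phi_{k+1},\qquad \Phi_{T+1}=\mathbb E\,c(x_{T+1}).$$
Summing over $k$ completes the proof. □

From now on, $P_k^S$ refers to the full rule.

**Lemma 2.** *The full rule is optimal, that is, $J_T^*=|x_0|^2_{P_0^V}$.*

*Proof.* We use the Hoeffding decomposition [5], [8]. Let $\mathbb E_i$ integrate out the whole sequence $w^i$, and put
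$$\pi_W=\prod_{i\in W}(I-\mathbb E_i)\prod_{i\notin W}\mathbb E_i,\qquad W\subseteq V.$$
These are mutually orthogonal projections of $L^2$ with sum $I$. They preserve dependence on the past.

Let $u$ be admissible and $z_k=Cx_k+Du_k$. Write $x_k^W,u_k^W,z_k^W$ for the images under $\pi_W$. The $j$-th blocks of $x_k,u_k,z_k$ depend only on noises from $O_j$, so their images vanish unless $W\subseteq O_j$. Thus the three images are supported on $O(W)$.

If $\eta$ depends only on noises before time $k$, then $\mathbb E_j(\eta w_k^j)=0$. For $i\ne j$, the operator $\mathbb E_i$ commutes with multiplication by $w_k^j$. Consequently
$$x^{W,j}_{k+1}=Ax_k^{W,j}+Bu_k^{W,j}+\mathbf 1_{\{j\in W\}}\big(z_k^{W,j}+z_k^{W\setminus\{j\},j}\big)w_k^j .$$
The two terms in parentheses are orthogonal. Each $z_k^{W,j}$ with $j\in O(W)$ feeds only the component $W\cup\{j\}$, and $O(W\cup\{j\})=O(W)\cap O_j$. Hence $\Phi_k=\sum_W\mathbb E|x_k^W|^2_{P_k^{O(W)}}$ satisfies
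$$\Phi_{k+1}=\sum_W\mathbb E\Big[|Ax_k^W+Bu_k^W|^2_{P_{k+1}^{O(W)}}+\sigma^2\sum_{j\in O(W)}|z_k^{W,j}|^2_{[P_{k+1}^{O(W)\cap O_j}]_j}\Big].$$
By (3) and orthogonality, $\Phi_k\le\mathbb E[c(x_k)+|u_k|_R^2]+\Phi_{k+1}$. Since $\Phi_0=|x_0|^2_{P_0^V}$ and $\Phi_{T+1}=\mathbb E\,c(x_{T+1})$, we obtain $J_T(u)\ge|x_0|^2_{P_0^V}$. By Lemma 1, the bound is attained. □

### 3.2 Reduction to one clique per player

For $n\times n$ matrices $X,P\ge0$, define $\mathcal R(X,P)$ by
$$|\eta|^2_{\mathcal R(X,P)}=\min_v\big\{|v|_R^2+|A\eta+Bv|_X^2+\sigma^2|C\eta+Dv|_P^2\big\}.$$
For $1\le q\le N$, put $Q_q=Q+\frac qN(\bar Q-Q)$. Starting from $X_{T+1}=Q$ and $Y_{T+1}=Q_q$, let
$$\begin{aligned}
&P_k^{[q]}=\big(1-\tfrac1q\big)X_k+\tfrac1qY_k,\\
&X_k=Q+\mathcal R(X_{k+1},P^{[q]}_{k+1}),\qquad Y_k=Q_q+\mathcal R(Y_{k+1},P^{[q]}_{k+1}).
\end{aligned} \tag{6}$$
For $q=1$ this gives the first Riccati equation of [6], [13].

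**Lemma 3.** *The following properties hold.*

1. *If $j\in S'\subseteq S$, then $[P_k^S]_j\le[P_k^{S'}]_j$.*
2. *If $M$ is a clique of size $q$ and $j\in M$, then $[P_k^M]_j=P_k^{[q]}$.*
3. *$P_k^{[q]}$ is nonincreasing in $q$.*

*Proof.* (1) Use backward induction in (4). A path supported on $S'$ is also a competitor for $S$, with noise weights that are no larger.

(2) For $\xi$ supported on $M$, let $\bar\xi$ be its average over $M$. Then
$$c(\xi)=\sum_{l\in M}|\xi^l-\bar\xi|_Q^2+q|\bar\xi|^2_{Q_q}.$$
Since $M\cap O_l=M$ for $l\in M$, the minimization (3) splits in the same way. Backward induction gives
$$|\xi|^2_{P_k^M}=\sum_{l\in M}|\xi^l-\bar\xi|^2_{X_k}+q|\bar\xi|^2_{Y_k}.$$
Now take $\xi=\iota_j\eta$.

(3) Apply (1) and (2) to the complete network. □

The next lemma is the main step. It shows that one clique can imitate all the helpers of a player. For a player $j$ that is not a hub, put
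$$\theta_j=\begin{cases}1,&\text{if }\bar Q\ge Q,\\[2pt] \dfrac{N-\omega_j}{N-d_j},&\text{otherwise.}\end{cases}$$
Note that $\theta_j\ge1$.

**Lemma 4.** *Suppose that $j$ is not a hub. For every clique $W$ containing $j$, every $i\in W$ and every $k$,*
$$P_k^{[\omega_j]}\le\theta_j\,\mu(W)\,[P_k^{O(W)}]_i . \tag{7}$$

*Proof.* Write $q=\omega_j$ and $\theta=\theta_j$. We use backward induction on $k$, simultaneously for all $W$ and $i$. At time $T+1$, both matrices equal $Q_1\ge0$, so (7) holds.

Let $k\le T$, and put
$$r=|W|,\qquad H=O(W)\setminus W,\qquad h=|H|,\qquad g=q-r.$$
If $H$ is empty, then $O(W)=W$ and (7) follows from Lemma 3.

Otherwise $W\cup\{l\}$ is a clique containing $j$ for each $l\in H$, so $g\ge1$. Put $m_l=\mu(W\cup\{l\})\ge1$. Every maximal clique $M\supseteq W$ has at most $q$ members, and $M\setminus W\subseteq H$. Double counting gives
$$h\le\sum_{l\in H}m_l=\sum_{M\supseteq W\text{ maximal}}(|M|-r)\le g\,\mu(W). \tag{8}$$

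Take a minimizing path $(x_t,u_t)$ in (4) for $S=O(W)$ and $\xi=\iota_i\eta$. Choose any set $H'$ of $g$ players outside $W$, and define a new path $(x'_t,u'_t)$ as follows.

- The players in $W$ keep their paths.
- Each player in $H'$ follows $\frac1g\sum_{l\in H}(x_t^l,u_t^l)$.
- All other players stay at zero.

The new path obeys the same linear equation, starts at $\iota_i\eta$, and has the same population average. Regard $W\cup H'$ as a clique of the complete network. Then the new path is a competitor in the path form of $|\eta|^2_{P_k^{[q]}}$, where all noise weights equal $P_{t+1}^{[q]}$. It suffices to show that each part of the cost grows by a factor of at most $\theta\mu(W)$.

*Control cost.* By the Cauchy–Schwarz inequality, the players in $H'$ pay
$$\frac1g\Big|\sum_{l\in H}u_t^l\Big|_R^2\le\frac hg\sum_{l\in H}|u_t^l|_R^2,$$
and $h/g\le\mu(W)$ by (8). The players in $W$ pay the same as before.

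*Noise cost.* For $l\in W$ we have $O(W)\cap O_l=O(W)$, and the induction hypothesis applies directly. For $l\in H$ we have $O(W)\cap O_l=O(W\cup\{l\})$. The weighted Cauchy–Schwarz inequality, (8), and the induction hypothesis for $W\cup\{l\}$ give
$$\frac1g\Big|\sum_{l\in H}z_t^l\Big|^2_{P_{t+1}^{[q]}}\le\frac{\sum_{l\in H}m_l}{g}\sum_{l\in H}\frac{|z_t^l|^2_{P_{t+1}^{[q]}}}{m_l}\le\theta\mu(W)\sum_{l\in H}|z_t^l|^2_{[P_{t+1}^{O(W)\cap O_l}]_l}.$$

*State cost.* Suppose first that $\bar Q\ge Q$. The last term of (2) is then nonnegative and unchanged. The term $\sum_l|x_t^l|_Q^2$ is handled like the control cost.

In general, put $s=\sum_{l\in H}x_t^l$. Consider the vector that agrees with $x_t$ on $W$ and equals $s/(N-r)$ in every other block, and let $c_0\ge0$ be its cost. By (2),
$$c(x_t)\ge c_0+\Big(\frac1h-\frac1{N-r}\Big)|s|_Q^2,\qquad c(x'_t)=c_0+\Big(\frac1g-\frac1{N-r}\Big)|s|_Q^2 .$$
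Since $r+h\le d_j<N$, the first coefficient is positive. The ratio of the second coefficient to the first is
$$\frac hg\cdot\frac{N-q}{N-r-h}\le\mu(W)\,\frac{N-\omega_j}{N-d_j}.$$
In both cases $c(x'_t)\le\theta\mu(W)c(x_t)$. This proves (7). □

**Definition 2.** For each player $j$ that is not a hub, choose a clique $M_j\ni j$ of size $\omega_j$. The *clique rule* has $\tau(V,j)=M_j$ for these players and agrees with the full rule otherwise. Its strategy (5) is the *clique strategy*, and its cost is denoted by $\bar J_T$.

Only the components $\zeta^V$ and $\zeta^{M_j}$ of this strategy can be nonzero. By Lemmas 1 and 3, $\bar J_T=|x_0|^2_{\bar P_0}$. Here $\bar P_k$ solves (3) for $S=V$ with the noise weights
$$P_{k+1}^{[\omega_j]}\ \text{ if $j$ is not a hub},\qquad[\bar P_{k+1}]_j\ \text{ if $j$ is a hub}. \tag{9}$$
Thus $\bar J_T$ depends on the network only through $(\omega_1,\dots,\omega_N)$ and the set of hubs.

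**Theorem 1.** *Let $\kappa$ be the maximum of $\theta_j\mu_j$ over the players that are not hubs, with $\kappa=1$ for the complete network. Under Assumption 1, for every network, all data and every horizon,*
$$J_T^*\le\bar J_T\le\kappa J_T^* .$$

*Proof.* The first inequality holds because the clique strategy is admissible. For the second, we prove $\bar P_k\le\kappa P_k^V$ by backward induction. The terminal case is clear, since $\kappa\ge1$.

If $j$ is not a hub, Lemma 4 with $W=\{j\}$ gives $P_{k+1}^{[\omega_j]}\le\kappa[P_{k+1}^{O_j}]_j$. If $j$ is a hub, the induction hypothesis gives $[\bar P_{k+1}]_j\le\kappa[P_{k+1}^{O_j}]_j$. Hence every term of (3) for the clique rule is at most $\kappa$ times the corresponding term for the full rule. The result follows from Lemma 2. □

**Remark 1.** The factor $\kappa$ can be exponential in $N$. However, if each player has at most $\Delta$ neighbors, then $\kappa\le(1+\Delta)2^\Delta$ for every $N$. Once the cliques are known, the strategy needs only the $n\times n$ equations (6) and one equation of size $nN$.

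**Remark 2.** Let $N\ge4$ be even, and let $G$ have no triangle, hub or isolated player. Then $\bar J_T$ is exactly the optimal cost for a perfect matching. So, however dense it is, such a network improves on $N/2$ disjoint links by at most the factor $\kappa$.

### 3.3 Sharpness of the factor

Consider the *scalar plant*
$$n=m=1,\quad A=a>0,\quad B=D=1,\quad C=0,\quad Q=0,\quad\bar Q=N,\quad R=\rho\ge0. \tag{10}$$
The total $y_k=\sum_jx_k^j$ satisfies $y_{k+1}=ay_k+\sum_j(1+w_k^j)u_k^j$, and $c(x_k)=y_k^2$. Thus the players regulate a common stock through noisy actuators.

Let $t=T+1-k$ be the number of remaining steps. For $S\ne\emptyset$, equation (3) gives $|\xi|^2_{P_k^S}=p_t^S(\sum_j\xi^j)^2$, where $p_0^S=1$ and
$$p_{t+1}^S=1+a^2\Big(\frac1{p_t^S}+\sum_{j\in S}\frac1{\rho+\sigma^2p_t^{S\cap O_j}}\Big)^{-1}. \tag{11}$$

Let $h_l(S)$ be the number of $l$-tuples in $S$ whose entries are pairwise equal or adjacent, with $h_0(S)=1$. Put
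$$Z_t^S=\sum_{l=0}^t\binom tl\sigma^{-2l}h_l(S).$$

**Lemma 5.** *For every nonempty $S$, the following properties hold.*

1. *$p_t^S\ge a^{2t}/Z_t^S$. If $\rho=0$, then $a^{-2t}p_t^S\to1/Z_t^S$ as $a\to\infty$.*
2. *The sequence $(p_t^S)_{t\ge0}$ is nondecreasing. It is bounded if and only if $a^2<1+\omega(S)/\sigma^2$.*

*Proof.* (1) Since $h_{l+1}(S)=\sum_{j\in S}h_l(S\cap O_j)$, Pascal's rule gives
$$Z_{t+1}^S=Z_t^S+\sigma^{-2}\sum_{j\in S}Z_t^{S\cap O_j}.$$
Both assertions follow from (11) by induction on $t$. For the inequality, discard $\rho$ and the additive term $1$.

(2) The right side of (11) is increasing in all its arguments, and $p_1^S\ge p_0^S$. This proves monotonicity.

Let $M\subseteq S$ be a clique of size $q=\omega(S)$, and put $\lambda=a^2/(1+q/\sigma^2)$. By (11),
$$p_{t+1}^M\le1+\lambda(p_t^M+\rho/\sigma^2).$$
If $\lambda<1$, then $p_t^M$ is bounded. By Lemma 3, $p_t^S\le p_t^M$ is bounded too.

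Conversely, suppose that $p_t^S$ is bounded. Choose an inclusion-minimal nonempty $S'\subseteq S$ for which $p_t^{S'}$ has a finite limit $p$. The set $M=\{j\in S':S'\subseteq O_j\}$ is a clique or is empty. For $j\in S'\setminus M$, minimality gives $p_t^{S'\cap O_j}\to\infty$. Passing to the limit in (11), we obtain
$$p\ge1+\frac{a^2p}{1+|M|/\sigma^2}.$$
Hence $a^2<1+|M|/\sigma^2\le1+\omega(S)/\sigma^2$. □

The tuples counted by $h_l(V)$ form the union of the sets $M^l$ over all maximal cliques $M$. In particular,
$$Z_t^V\le\mu(\emptyset)\,\big(1+\omega(V)/\sigma^2\big)^t . \tag{12}$$

**Theorem 2.** *Suppose that $G$ is not complete, all its maximal cliques have $q$ members, and each player lies in exactly $\mu$ of them. Then the supremum of $\bar J_T/J_T^*$, over all horizons and all data with $\bar Q\ge Q$ and $J_T^*>0$, equals $\mu$. This is the factor given by Theorem 1.*

*Proof.* A hub lies in every maximal clique. If there were one, every player would do so, and $G$ would be complete. Hence there is no hub, and Theorem 1 gives the upper bound $\mu$.

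For the lower bound, take the plant (10) with $\rho=0$ and $y_0=1$. Put $t=T+1$ and $\beta=1+q/\sigma^2$. The cost $\bar J_T$ obeys (11) for $S=V$, with $p^{O_j}$ replaced by $p^{M_j}$. Since $Z_t^{M_j}=\beta^t$, the argument of Lemma 5 gives $a^{-2t}\bar J_T\to1/\bar Z_t$ as $a\to\infty$, where
$$\bar Z_t=1+N\sigma^{-2}\sum_{s<t}\beta^s=1+\frac Nq(\beta^t-1).$$
Therefore $\bar J_T/J_T^*\to Z_t^V/\bar Z_t$.

There are $\nu=N\mu/q$ maximal cliques, and any two share at most $q-1$ players. Thus
$$\nu q^l-\nu^2(q-1)^l\le h_l(V)\le\nu q^l .$$
It follows that $Z_t^V/\beta^t\to\nu$ as $t\to\infty$. Hence $Z_t^V/\bar Z_t\to\mu$. □

**Remark 3.** Theorem 2 covers, for example, regular triangle-free networks that are not complete. We do not know the best factor for general networks, or when $\bar Q\ge Q$ fails.

## 4 Main results for Problem 2

### 4.1 Finite cost and comparison of networks

**Lemma 6.** *If $R>0$, then $J_T^*$ increases to $J_\infty^*$. When $J_\infty^*$ is finite, it is attained.*

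*Proof.* For each control, $J_T(u)$ increases to $J_\infty(u)$. Hence $J_T^*$ increases to a limit $\ell\le J_\infty^*$.

Suppose that $\ell<\infty$. Extend the finite-horizon optimal controls by zero. Since $R>0$, they are bounded in the Hilbert space of admissible controls with $\sum_k\mathbb E|u_k|^2<\infty$. Let $u$ be a weak limit of a subsequence. Each $J_T$ is convex and continuous, and hence weakly lower semicontinuous. Therefore $J_T(u)\le\ell$ for every $T$, and $J_\infty(u)\le\ell$. □

**Theorem 3.** *Suppose that Assumption 1 holds and $R>0$.*

1. *For every network, $J_\infty^*\le\sup_T\bar J_T\le\kappa J_\infty^*$. In particular, whether the cost is finite depends on the network only through its local clique numbers and its hubs.*
2. *For the scalar plant (10) with $\rho>0$ and $y_0\ne0$,*
$$J_\infty^*<\infty\quad\Longleftrightarrow\quad a^2<1+\frac{\omega(V)}{\sigma^2}. \tag{13}$$

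*Proof.* Combine Lemma 6 with Theorem 1 for (1), and with Lemmas 2 and 5 for (2). □

**Remark 4.** For one player, (13) is the uncertainty threshold of [2]. Without links, adding players does not move this threshold. With links, it is moved only by players who all observe one another. In (13) it is the mean field that is stabilized, and individual states may diverge. If each player is mean-square stabilizable alone, the cost is finite on every network, and Theorem 3(1) bounds its size.

We next show that no coarser description of the network is possible.

**Theorem 4.** *For networks $G$ and $G'$ on $V$, the following statements are equivalent.*

1. *$\omega_j(G)\ge\omega_j(G')$ for every $j$, and every hub of $G'$ is a hub of $G$.*
2. *There is a constant $\gamma$ such that $J_T^*(G)\le\gamma J_T^*(G')$ for all horizons and all data satisfying Assumption 1.*
3. *For all such data with $R>0$, $J_\infty^*(G')<\infty$ implies $J_\infty^*(G)<\infty$.*

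*Proof.* (1)⇒(2). We prove $P_k^V(G)\le\bar P_k(G')$ by backward induction, comparing the noise weights in (3) and (9). If $j$ is a hub of $G'$, it is a hub of $G$, and the induction hypothesis compares the weights. Otherwise Lemma 3 gives
$$[P_{k+1}^{O_j}(G)]_j\le P_{k+1}^{[\omega_j(G)]}\le P_{k+1}^{[\omega_j(G')]}.$$
Thus $J_T^*(G)\le\bar J_T(G')$. Theorem 1 for $G'$ gives (2), because $\kappa$ has an upper bound that depends only on $G'$.

(2)⇒(3). This follows from Lemma 6.

(3)⇒(1). Fix a player $j$. We use two plants with state $(s,s',s'')$, scalar control and $R=1$. In both, the initial state is zero except for $s''^{\,j}_0=1$. We omit the player index in their equations.

*The first plant detects $\omega_j$.* Take $Q=0$, $\bar Q=\mathrm{diag}(N,0,0)$ and
$$s_{k+1}=as'_k+(1+w_k)u_k,\qquad s'_{k+1}=s_k+s''_kw_k,\qquad s''_{k+1}=0.$$
On states with $s''=0$, equation (3) gives
$$|\xi|^2_{P_k^S}=\alpha_k^S\Big(\sum_ls^l\Big)^2+\beta_k^S\Big(\sum_ls'^{\,l}\Big)^2.$$
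Here $\alpha_{T+1}^S=1$, $\beta_{T+1}^S=0$, and
$$\alpha_k^S=1+\beta_{k+1}^S,\qquad\beta_k^S=a^2\Big(\frac1{\alpha_{k+1}^S}+\sum_{l\in S}\frac1{1+\sigma^2\alpha_{k+1}^{S\cap O_l}}\Big)^{-1}.$$
Hence $\alpha_k^S=p^S_{\lfloor(T+1-k)/2\rfloor}$, where $p$ solves (11) with $\rho=1$.

At time $0$, the expression in braces in (3) is $\sigma^2\beta_1^{O_j}$ plus a positive definite quadratic form in the control. Therefore
$$J_T^*=\sigma^2\big(p^{O_j}_{\lfloor(T+1)/2\rfloor}-1\big).$$
By Lemmas 5 and 6, $J_\infty^*<\infty$ if and only if $a^2<1+\omega_j/\sigma^2$. If $\omega_j(G)<\omega_j(G')$, the choice $a^2=1+\omega_j(G)/\sigma^2$ contradicts (3).

*The second plant detects whether $j$ is a hub.* Take $Q=\mathrm{diag}(1,0,0)$, $\bar Q=\mathrm{diag}(0,N,0)$ and
$$s_{k+1}=2s_k+u_k,\qquad s'_{k+1}=2s'_k+u_k+s''_kw_k,\qquad s''_{k+1}=0.$$
The state cost is $c(x)=\sum_l(s^l-s^{(N)})^2+(\sum_ls'^{\,l})^2$.

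If $j$ is a hub, let every player apply $-2w_0^j/N$ at time $1$ and zero at other times. Then $c(x_k)=0$ for $k\ge2$, so the cost is finite.

If $j$ is not a hub, take $i\notin O_j$. For every control and every $k\ge1$, we have $\sum_l(s'^{\,l}_k-s_k^l)=2^{k-1}w_0^j$. Hence
$$2^{k-1}w_0^j+Ns_k^i=\sum_ls'^{\,l}_k+N\big(s_k^i-s_k^{(N)}\big).$$
The two terms on the left are independent. The square of the right side is at most $(1+N^2)c(x_k)$. Thus $\mathbb E\,c(x_k)\ge4^{k-1}\sigma^2/(1+N^2)$, and the cost is infinite. By (3), every hub of $G'$ is therefore a hub of $G$. □

### 4.2 Computational complexity

Deciding whether a graph has a clique of a given size is NP-complete [11]. By (13), deciding whether Problem 2 has finite cost is therefore NP-hard. The following result shows that the difficulty persists for stabilizable plants with positive definite weights, where finiteness is automatic.

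**Theorem 5.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm takes a network and rational data and returns a number between $J_\infty^*$ and $2^NJ_\infty^*$. This holds even if $n=m=2$, $Q=R=I$, $\bar Q>0$, and each player is mean-square stabilizable alone. The same statement holds for $J_T^*$ with $T=8N^3$.*

*Proof.* Given $G$ and an integer $2\le q\le N$, we decide whether $\omega(V)\ge q$. Put
$$\sigma^2=\frac{2q-1}6,\qquad t=8N^3,\qquad L=2^t.$$
Each player has state $(s,s')$, control $(\phi,\psi)$ and dynamics
$$s_{k+1}=2s_k+(1+w_k)\phi_k+\psi_k,\qquad s'_{k+1}=\psi_k.$$
Take $Q=R=I$ and $\bar Q=\mathrm{diag}(1,L^2)$, which corresponds to $\Gamma=\mathrm{diag}(0,1-L)$. Then
$$c(x)=\sum_j|x^j|^2+\frac{L^2-1}N\Big(\sum_js'^{\,j}\Big)^2 .$$
Thus transfers between players are cheap, while a net injection through $\psi$ is expensive. The feedback $\phi=0$, $\psi=-2s$ stabilizes each player. Start from $s_0^1=1$ with all other coordinates zero, and write $y_k=\sum_js_k^j$. The data have polynomial length.

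*Case 1: there is a clique $M$ of size $q$.* For $j\in M$, use
$$\phi_k^j=-\frac{2y_k}{q+\sigma^2},\qquad\psi_k^j=2\Big(\frac{y_k}q-s_k^j\Big).$$
For $j\notin M$, use $\phi_k^j=0$ and $\psi_k^j=-2s_k^j$. The states outside $M$ are deterministic, and those in $M$ depend only on the noises of $M$. So the control is admissible.

We have $\sum_j\psi_k^j=0$. Moreover, $s_{k+1}^j=0$ outside $M$, and
$$s_{k+1}^j=\frac{2y_k}{q+\sigma^2}\Big(\frac{\sigma^2}q-w_k^j\Big),\qquad j\in M.$$
It follows that $\mathbb Ey_k^2=\lambda^k$ and $\mathbb E|s_k|^2\le\lambda^k$, where
$$\lambda=\frac{4\sigma^2}{q+\sigma^2}=\frac{8q-4}{8q-1}.$$
Consequently $\mathbb E|\phi_k|^2\le4\lambda^k$ and $\mathbb E|s'_{k+1}|^2=\mathbb E|\psi_k|^2\le16\lambda^k$. Therefore
$$J_t^*\le J_\infty^*\le\frac{37}{1-\lambda}\le100N .$$

*Case 2: $\omega(V)\le q-1$.* Take any admissible control, and let $J=J_t(u)$. Write $\Psi_k=\sum_j\psi_k^j$, and let $\|\cdot\|$ be the $L^2$ norm. The form of $c$ gives
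$$\|y_k\|\le\sqrt{NJ},\qquad\|\Psi_k\|\le\sqrt{NJ}/L,\qquad k\le t.$$
Define $\tilde y_0=1$ and $\tilde y_{k+1}=2\tilde y_k+\sum_j(1+w_k^j)\phi_k^j$. Since $y_k-\tilde y_k=\sum_{l<k}2^{k-1-l}\Psi_l$, we have $\|\tilde y_k\|\le2\sqrt{NJ}$ for $k\le t$.

The process $\tilde y$ is the total of the scalar plant (10), with $a=2$ and $\rho=0$, under the admissible control $\phi$. Lemmas 2 and 5, inequality (12), and $\mu(\emptyset)\le2^N$ give
$$4N(t+1)J\ge\sum_{k=0}^t\mathbb E\tilde y_k^2\ge p_t^V\ge2^{-N}\Big(\frac{8q-4}{8q-7}\Big)^t\ge2^{-N}\Big(1+\frac3{8N}\Big)^{8N^3}\ge2^{2N^2-N}.$$
For $N\ge4$, this implies $J_\infty^*\ge J_t^*>2^N\cdot100N$.

An approximation within the factor $2^N$ distinguishes the two cases. This completes the proof. □

## 5 Numerical Example

Take the scalar plant with $N=12$, $\sigma=1$, $\rho=0$ and $y_0=1$. Table 1 lists $\lim_{T\to\infty}J_T^*$ for four networks.

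No simulation is needed. Let $e$ be the number of players $j\in S$ with $S\subseteq O_j$. Let $b$ be the sum of $1/p_\infty^{S\cap O_j}$ over the other players of $S$. By (11), a finite limit $p=p_\infty^S$ is the positive solution of
$$(p-1)(1+e+bp)=a^2p.$$

**Table 1.** Limiting optimal social cost.

| Network | Links | $\omega(V)$ | $a=1.5$ | $a=1.7$ | $a=1.9$ | $a=2.1$ |
|---|---|---|---|---|---|---|
| Perfect matching | 6 | 2 | 1.622 | 5.695 | ∞ | ∞ |
| Complete bipartite $K_{6,6}$ | 36 | 2 | 1.315 | 2.255 | ∞ | ∞ |
| Four disjoint triangles | 12 | 3 | 1.376 | 1.740 | 3.477 | ∞ |
| Three disjoint 4-cliques | 18 | 4 | 1.305 | 1.504 | 1.937 | 3.604 |

The first row is also the cost of the clique strategy on $K_{6,6}$. The ratio of the first two rows stays below $\kappa=6$, as Theorem 1 requires. For $a=1.5$, the dense bipartite network beats the triangles. For $a=1.9$, it has infinite cost, while the triangles achieve finite cost with a third as many links.

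## 6 Conclusion

We have determined, up to factors independent of the plant and the horizon, the value of an undirected noise-observation network in finite-population LQG social control with multiplicative noise and positive semidefinite weights. The local clique numbers and the hubs form a complete set of invariants. They yield a near-optimal strategy and decide when the infinite-horizon cost is finite. The link with cliques also makes the optimal cost NP-hard to approximate. Indefinite weights, directed networks and players who relay their observations are not covered by these results.
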